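\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\newcommand{\rout}{\rho_{\mathrm{out}}}
\newcommand{\brout}{\bar\rho_{\mathrm{out}}}
\newcommand{\Rhat}{\widehat{\mathrm{R}}}
\DeclareMathOperator{\ReLU}{R}

\title{A Sign-Flip Proof of the Similarity Bounds\\ for Randomly Initialized CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

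\begin{document}
\maketitle

\begin{abstract}
Why does a random convolutional layer with ReLU activation bring two inputs closer together, and what limits the effect? Nachum, Hązła, Gastpar and Khina proved that an input similarity $\rho$ becomes a mean output similarity between $\max\{\rho,0\}$ and $(1+\rho)/2$. Their proof applies the arc-cosine formula for Gaussian weights to every patch. We obtain both bounds in a few lines, by averaging a filter's contribution with that of its negative and using $ab\le(a+b)^2/4$. No Gaussian computation is needed, and the result extends to every symmetric filter with uncorrelated entries of equal variance. We also give short, self-contained proofs of their other theorems. In particular, we show that $O(\epsilon^{-2}\log(1/\delta))$ Gaussian filters suffice for the output similarity to concentrate, whatever the images and their size.
\end{abstract}

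\section{Introduction}

A wide random linear layer nearly preserves the cosine similarity $\rho=\inner{x}{y}/(\norm{x}\norm{y})$ of two inputs \citep{JL}. A rectified linear unit (ReLU) changes this. For the random outputs $X$ and $Y$ of a layer, write
\[
\rout:=\frac{\inner{X}{Y}}{\norm{X}\norm{Y}},
\qquad
\brout:=\frac{\E{\inner{X}{Y}}}{\sqrt{\E{\norm{X}^2}\E{\norm{Y}^2}}}.
\]
In a fully connected ReLU layer with Gaussian weights, inputs of similarity $\rin$ have $\brout=\Rhat(\rin)$, where
\begin{equation}\label{eq:arccos}
\Rhat(\rho):=\frac{\sqrt{1-\rho^2}+(\pi-\cos^{-1}\rho)\,\rho}{\pi}
\end{equation}
is the arc-cosine kernel \citep{CS,GSB,DFS}.

In a convolutional neural network (CNN), $\rin$ no longer determines $\brout$. The main theorem of \citet[theorem~3]{NHGK} gives the extreme values that are possible:
\begin{equation}\label{eq:main}
\max\{\rin,0\}\le\brout\le\frac{1+\rin}{2}.
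\end{equation}
These bounds are piecewise linear, yet they were derived from the transcendental function \eqref{eq:arccos}. This suggests the following question.

\begin{center}
\emph{Which properties of the random filter are responsible for \eqref{eq:main}?}
\end{center}

\subsection{Our Contribution}

Sign symmetry and second moments are enough. The ReLU, denoted by $\ReLU$, satisfies
\[
\ReLU(a)\ReLU(b)+\ReLU(-a)\ReLU(-b)=\ReLU(ab),
\qquad
\max\{ab,0\}=\ReLU(ab)\le\frac{(a+b)^2}{4}.
\]
Thus, once a filter is paired with its negative, the output inner product is bounded on both sides by quadratic forms in the filter. Their expectations are the two sides of \eqref{eq:main}. This proves theorem~\ref{thm:main}; the details take a few lines in appendix~\ref{app:main}.

For comparison, the original proof has four steps. It reduces each pair of patches to a bivariate Gaussian, imports formula \eqref{eq:arccos}, uses that $\Rhat$ is convex and dominates the identity, and recombines the patches by the Cauchy--Schwarz inequality. Our proof needs none of these steps. It also covers uniform and random-sign weights, for which \eqref{eq:arccos} is false in general.

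To pass from $\brout$ to $\rout$, \citet{NHGK} prove a concentration theorem. That proof, the longest in their paper, uses Gaussian concentration for Lipschitz functions, centering and product rules for Orlicz norms, Bernstein's inequality, and a union bound over the $n^2$ pixels. In theorem~\ref{thm:conc} we instead bound the moments of the whole output of a filter at once and sum a geometric series. This improves their factor $\log(2n^2/\delta)$ to $\log(2/\delta)$, and it yields a bound for similarities that does not depend on the inputs (corollary~\ref{cor:sim}).

For completeness we prove all five theorems of \citet{NHGK}, under their original numbers. The sign flip also shortens and sharpens their estimate for black and white images (theorem~\ref{thm:bw}). Our proofs of theorems~\ref{thm:mean} and~\ref{thm:gauss} follow theirs, except that we derive \eqref{eq:arccos} instead of citing it. Theorem~\ref{thm:main} depends on none of the other theorems.

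\subsection{Related Work}

The only earlier proof of the two-sided bound \eqref{eq:main} that we know is that of \citet{NHGK}. As they note, the underlying sum over patches is implicit in work on convolutional kernels, such as \citet{ADH}.

The lower bound has close relatives. \citet[lemma~1]{BM} show that suitably normalized homogeneous dot-product kernels on patches dominate the linear kernel, using the Maclaurin series of the kernel. \citet[theorem~1]{LZK} show that a wide, fully connected Gaussian ReLU layer with biases increases the similarity of inputs that are not too closely aligned. As we recall it, their proof also bounds the expected inner product from below through sign symmetry, so we claim no novelty for that half of the idea. For $x=y$, the sign flip is the familiar explanation of the factor $2$ in the initialization of \citet{He}. Our observation is that the exact two-input identity also gives the sharp upper bound, with no analysis of individual patches.

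\citet{TRG} extend \eqref{eq:arccos} to rotation-invariant weights, a much stronger requirement than sign symmetry. Our evaluation of \eqref{eq:arccos} in polar coordinates is a variant of the standard one \citep{CS}. The passage from moments to tails in appendix~\ref{app:conc} is Bernstein's classical argument \citep[section~2.8]{BLM}, which we write out in full.

\subsection{Notation}

\begin{tabular}{lp{.78\textwidth}}
$\inner{x}{y}$, $\norm{x}$ & Euclidean inner product and norm, with tensors read as vectors.\\[2pt]
$\norm{Z}_{L^k}$ & $(\E{|Z|^k})^{1/k}$, for a real random variable $Z$.\\[2pt]
$\ReLU(t)$ & $\max\{t,0\}$. All activations act on tensors entry by entry.\\[2pt]
$\sum_p$ & A sum over all pixels $p\in\ZZ_n\times\ZZ_n$.\\[2pt]
$G$, $H$ & Jointly Gaussian variables of mean $0$, variance $1$ and correlation $\rho$.
\end{tabular}

\section{Setting and Definitions}

Inputs are nonzero tensors $x,y\in\RR^{n\times n\times d}$, and a filter is a tensor $F\in\RR^{r\times r\times d}$ with $r\le n$. The patch of $x$ at the pixel $p=(u,v)$ and the cyclic convolution are
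\[
[x]_p:=(x_{u-i,\,v-j,\,k})_{0\le i,j<r,\ 0\le k<d},
\qquad
(F*x)_p:=\inner{F}{[x]_p},
\]
with pixel indices taken modulo $n$. A layer with activation $\sigma$ and filters $F_1,\dots,F_N$ outputs $(\sigma(F_\ell*x))_{\ell\le N}$. Every entry of an input occurs $r^2$ times among its patches, so
\begin{equation}\label{eq:count}
\sum_p\inner{[x]_p}{[y]_p}=r^2\inner{x}{y}.
\end{equation}

\begin{definition}[Random filters]
A random filter $F$ is \emph{isotropic with variance $\nu^2$} if its entries are uncorrelated, with mean zero and variance $\nu^2>0$. It is \emph{symmetric} if $-F$ has the same law as $F$. It is \emph{Gaussian} if its entries are i.i.d.\ $\mathcal N(0,\nu^2)$, in which case it has both properties.
\end{definition}

An isotropic filter satisfies $\E{\inner{F}{[x]_p}\inner{F}{[y]_p}}=\nu^2\inner{[x]_p}{[y]_p}$. Summing over $p$ gives
\begin{equation}\label{eq:linear}
\E{\inner{F*x}{F*y}}=\nu^2r^2\inner{x}{y}.
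\end{equation}
This is all that the proof of the main theorem needs. The next definition serves only to state theorem~\ref{thm:mean} and its consequences.

\begin{definition}[Dual activation; \citealp{DFS,NHGK}]
For tensors $a,b$, let $\widehat\sigma(a,b,\nu):=\E{\sigma(\nu S)\sigma(\nu T)}$, where $(S,T)$ is centered Gaussian with variances $\norm{a}^2,\norm{b}^2$ and covariance $\inner{a}{b}$. We assume that this expectation exists. An activation $\sigma\not\equiv0$ is \emph{homogeneous} if $\sigma(ct)=c\sigma(t)$ for all $c\ge0$. In that case, put $\nu_\sigma^2:=\E{\sigma(G)^2}$ and $\widehat\sigma(\rho):=\E{\sigma(G)\sigma(H)}/\nu_\sigma^2$.
\end{definition}

\section{Main Results}

The statements are collected here and proved in the appendix. We begin with general activations.

\begin{theorem}\label{thm:mean}
For a Gaussian filter $F$ with variance $\nu^2$,
\[
\E{\inner{\sigma(F*x)}{\sigma(F*y)}}=\sum_p\widehat\sigma([x]_p,[y]_p,\nu).
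\]
If $\sigma$ is homogeneous, the sum equals $\nu^2\nu_\sigma^2\sum_p\norm{[x]_p}\norm{[y]_p}\,\widehat\sigma(\rho_p)$, where $\rho_p$ is the similarity of $[x]_p$ and $[y]_p$, and terms with a zero patch are omitted. In particular, $\E{\norm{\sigma(F*x)}^2}=\nu^2\nu_\sigma^2r^2\norm{x}^2$.
\end{theorem}

An average over independent filters is close to this mean.

\begin{theorem}\label{thm:conc}
Let $\sigma$ be $L$-Lipschitz with $\sigma(0)=0$, and let $F,F_1,\dots,F_N$ be independent Gaussian filters with variance $\nu^2$. For $\epsilon>0$ and $0<\delta<1$,
\[
\PP\left(\left|\frac1N\sum_{\ell=1}^N\inner{\sigma(F_\ell*x)}{\sigma(F_\ell*y)}-\E{\inner{\sigma(F*x)}{\sigma(F*y)}}\right|\ge\epsilon\right)\le\delta
\]
whenever $N\ge\max(K,K^2)\log\frac2\delta$, where $K=8\nu^2L^2r^2\norm{x}\norm{y}/\epsilon$.
\end{theorem}

\begin{corollary}\label{cor:sim}
Let $\sigma$ be homogeneous and $0<\epsilon,\delta<1$. For a layer of $N\ge(32/\epsilon)^2\log\frac6\delta$ i.i.d.\ Gaussian filters, with probability at least $1-\delta$ both outputs are nonzero and $|\rout-\brout|<\epsilon$.
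\end{corollary}

\begin{remark}
These statements contain the original ones. Theorem~2 of \citet{NHGK} assumes that all patches have norm at most $R$, and requires $N>\max(K,K^2)\log(2n^2/\delta)$ with $K=D\nu^2L^2R^2n^2/\epsilon$ for an absolute constant $D$. By \eqref{eq:count}, $r^2\norm{x}\norm{y}\le n^2R^2$, so it follows with $D=8$.

In their corollary~1, $R$ bounds the patch norms of the normalized inputs, and the requirement is $N>\max(K,K^2)\log(6n^2/\delta)$ with $K=DL^2R^2n^2/(\epsilon\nu_\sigma^2r^2)$. Since $n^2R^2\ge r^2$ and $L\ge\nu_\sigma$, this $K$ is at least $D/\epsilon$, so their corollary follows with $D=32$.
\end{remark}

\subsection{Linear CNN}

Take $\sigma(t)=t$ and $\nu=1/r$. By \eqref{eq:linear}, inner products are preserved in expectation, and theorem~\ref{thm:conc} controls the deviation with $K=8\norm{x}\norm{y}/\epsilon$. This is the convolutional Johnson--Lindenstrauss lemma of \citet[lemmas~1 and~2]{NHGK}, with no dependence on $n$, $r$ or $d$.

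\subsection{CNN with ReLU Activation}

We now state the main theorem. Its Gaussian case is theorem~3 of \citet{NHGK}.

\begin{theorem}[Main theorem]\label{thm:main}
Let $F$ be symmetric and isotropic with variance $2/r^2$, and let $x,y$ have similarity $\rho$. Then
\[
\max\{\inner{x}{y},0\}\le\E{\inner{\ReLU(F*x)}{\ReLU(F*y)}}\le\norm{x}\norm{y}\,\frac{1+\rho}{2}.
\]
\end{theorem}

For $x=y$ the two bounds coincide, so $\E{\norm{\ReLU(F*x)}^2}=\norm{x}^2$. Dividing by $\norm{x}\norm{y}$ therefore gives \eqref{eq:main}.

\begin{remark}
Both bounds are attained for every $\rho$, as \citet{NHGK} observed. For $r=d=1$, identity \eqref{eq:flip} below shows that the expectation equals $\sum_p\ReLU(x_py_p)$. Consider inputs supported on two pixels. The pair $x=(1,0)$, $y=(\rho,\sqrt{1-\rho^2})$ gives $\max\{\rho,0\}$. Their pair $x=(a,b)$, $y=(a,-b)$, with $a^2=(1+\rho)/2$ and $b^2=(1-\rho)/2$, gives $(1+\rho)/2$.
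\end{remark}

\subsection{Gaussian Inputs}

Formula \eqref{eq:arccos} reappears when the inputs themselves are Gaussian.

\begin{theorem}\label{thm:gauss}
Let $X,Y\in\RR^{n\times n}$ be such that the pairs $(X_p,Y_p)$ are independent copies of $(G,H)/n$. Let $F\in\RR^{r\times r}$ be isotropic with variance $2/r^2$ and independent of $(X,Y)$. Then
\[
\E{\inner{\ReLU(F*X)}{\ReLU(F*Y)}}=\Rhat(\rho).
\]
\end{theorem}

\subsection{Black and White Images}

For images made of large monochromatic regions, the lower bound is nearly an equality. We identify a set of pixels with its indicator, and in this subsection the filter has side $2r+1$.

\begin{definition}[Boundary; \citealp{NHGK}]
For $A,B\subseteq\ZZ_n\times\ZZ_n$, a pixel lies in $\partial_r(A,B)$ if the square of side $2r+1$ centered at it meets both $A$ and $B$, but is not contained in $A\cap B$.
\end{definition}

\begin{theorem}\label{thm:bw}
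Let $F\in\RR^{(2r+1)\times(2r+1)}$ be symmetric and isotropic with variance $2/(2r+1)^2$. Then
\begin{gather*}
\inner{A}{B}\le\E{\inner{\ReLU(F*A)}{\ReLU(F*B)}}\le\inner{A}{B}+\tfrac14|\partial_r(A,B)|,\\
\norm{A-B}^2-\tfrac12|\partial_r(A,B)|\le\E{\norm{\ReLU(F*A)-\ReLU(F*B)}^2}\le\norm{A-B}^2.
\end{gather*}
\end{theorem}

The original statement, for Gaussian filters, has the errors $\pm|\partial_r(A,B)|$ and $\pm2|\partial_r(A,B)|$, respectively.

\section{Discussion}

\subsection{The Role of Symmetry}

Symmetry cannot be dropped from theorem~\ref{thm:main}. Let $n=r=d=1$, and let $F$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that it has mean $0$ and variance $2$. The expectation in the theorem is $4/3$ for $x=y=1$ and $2/3$ for $x=y=-1$, while both bounds equal $1$.

Convolution, in contrast, enters only through \eqref{eq:linear}. The same proof applies to any random matrix $W$ that has the same law as $-W$ and satisfies $\E{W^\top W}=2I$.

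\subsection{Future Work}

Theorem~\ref{thm:conc} allows the contributions of different pixels to be perfectly correlated, as they are for constant images. When the patches point in many directions, fewer filters should suffice. It would be useful to quantify this saving for natural images.

\appendix

\section{Proof of theorem~\ref{thm:mean}}

The pair $(\inner{F}{[x]_p},\inner{F}{[y]_p})$ is centered Gaussian, and its covariance matrix is $\nu^2$ times the Gram matrix of the two patches. Hence pixel $p$ contributes $\widehat\sigma([x]_p,[y]_p,\nu)$.

Let $\sigma$ be homogeneous. Then $\sigma(0)=0$, so a pixel with a zero patch contributes nothing. At any other pixel, the pair has the law of $(\nu\norm{[x]_p}G,\nu\norm{[y]_p}H)$ with correlation $\rho_p$, and the two scale factors come out of $\sigma$. The last claim follows from $\widehat\sigma(1)=1$ and \eqref{eq:count}.\qed

\section{Proof of theorem~\ref{thm:conc}}\label{app:conc}

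Put $Z:=\inner{\sigma(F*x)}{\sigma(F*y)}$ and $M:=\nu^2L^2r^2\norm{x}\norm{y}$, so that $K=8M/\epsilon$. We may assume $L>0$. For every integer $k\ge1$,
\[
\norm{Z}_{L^k}
\le L^2\sum_p\norm{(F*x)_p}_{L^{2k}}\norm{(F*y)_p}_{L^{2k}}
=\nu^2L^2\norm{G}_{L^{2k}}^2\sum_p\norm{[x]_p}\norm{[y]_p}
\le M\norm{G}_{L^{2k}}^2,
\]
where the first step uses $|\sigma(t)|\le L|t|$ with the triangle and Cauchy--Schwarz inequalities, and the last uses Cauchy--Schwarz and \eqref{eq:count}. Thus
\[
\E{|Z|^k}\le M^k\cdot1\cdot3\cdots(2k-1)\le\tfrac12(2M)^kk!.
\]
Expanding the exponential gives, for $|\lambda|\le1/(4M)$,
\[
\E{e^{\lambda Z}}\le1+\lambda\E{Z}+\tfrac12\sum_{k\ge2}(2M|\lambda|)^k
\le1+\lambda\E{Z}+4M^2\lambda^2
\le e^{\lambda\E{Z}+4M^2\lambda^2}.
\]
Choose $\lambda:=2/(\epsilon\max(K,K^2))$, which satisfies $\lambda\le1/(4M)$ and $4M^2\lambda\le\epsilon/2$. By independence and Markov's inequality, applied with $\lambda$ and with $-\lambda$, the probability in the theorem is at most
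\[
2e^{-N(\lambda\epsilon-4M^2\lambda^2)}\le2e^{-N\lambda\epsilon/2}=2e^{-N/\max(K,K^2)}.
\]
This is at most $\delta$ by the assumption on $N$.\qed

\section{Proof of corollary~\ref{cor:sim}}

A homogeneous $\sigma$ is linear on each half-line. It is therefore Lipschitz with $L=\max(|\sigma(1)|,|\sigma(-1)|)$, and $\nu_\sigma^2=(\sigma(1)^2+\sigma(-1)^2)/2\ge L^2/2$. Rescaling changes neither similarity, so assume $\norm{x}=\norm{y}=1$ and $\nu=1/(\nu_\sigma r)$.

Let $X,Y$ be the outputs of the layer divided by $\sqrt N$. By theorem~\ref{thm:mean}, the means of $\inner{X}{Y}$, $\norm{X}^2$ and $\norm{Y}^2$ are $\brout$, $1$ and $1$. Apply theorem~\ref{thm:conc} to each with parameters $\epsilon/2$ and $\delta/3$, for which $K\le32/\epsilon$. With probability at least $1-\delta$, all three differ from their means by less than $\epsilon/2$. Then $\norm{X}\norm{Y}$, which lies between $\norm{X}^2$ and $\norm{Y}^2$, also differs from $1$ by less than $\epsilon/2$. So both outputs are nonzero, and
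\[
|\rout-\brout|\le|\rout|\cdot\bigl|1-\norm{X}\norm{Y}\bigr|+|\inner{X}{Y}-\brout|<\epsilon,
\]
because $|\rout|\le1$.\qed

\section{Proof of theorem~\ref{thm:main}}\label{app:main}

By homogeneity, assume $\norm{x}=\norm{y}=1$. Put $U:=F*x$ and $V:=F*y$. For real $a,b$,
\[
\ReLU(a)\ReLU(b)+\ReLU(-a)\ReLU(-b)=\ReLU(ab),
\]
since both sides equal $ab$ if $ab>0$ and vanish otherwise. As $(-U,-V)$ has the same law as $(U,V)$,
\begin{equation}\label{eq:flip}
\E{\inner{\ReLU(U)}{\ReLU(V)}}=\frac12\sum_p\E{\ReLU(U_pV_p)}.
\end{equation}
Now $\ReLU(ab)$ is at least $0$, at least $ab$, and at most $(a+b)^2/4$. By \eqref{eq:linear} with $\nu^2r^2=2$, the right side of \eqref{eq:flip} is therefore at least $0$, at least $\frac12\E{\inner{U}{V}}=\inner{x}{y}$, and at most
\[
\tfrac18\E{\norm{F*(x+y)}^2}=\tfrac14\norm{x+y}^2=\frac{1+\rho}{2},
\]
as claimed.\qed

\section{Proof of theorem~\ref{thm:gauss}}

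Since $r\le n$, the entries of a patch come from distinct pixels. Given $F$, each pair $((F*X)_p,(F*Y)_p)$ thus has the law of $\norm{F}(G,H)/n$. Summing over the $n^2$ pixels and using $\E{\norm{F}^2}=2$, the expectation in the theorem is $2\E{\ReLU(G)\ReLU(H)}$. By the sign flip used for \eqref{eq:flip}, this equals $\E{\ReLU(GH)}$.

Let $\theta:=\cos^{-1}\rho$, and let $(S,\Phi)$ be the polar coordinates of a standard Gaussian vector in the plane. Then $\Phi$ is uniform and independent of $S$, and $\E{S^2}=2$. We may take $G=S\cos(\Phi+\theta/2)$ and $H=S\cos(\Phi-\theta/2)$, so that $GH=\frac12S^2(\cos2\Phi+\cos\theta)$. Hence
\[
\E{\ReLU(GH)}=\frac1\pi\int_0^{\pi-\theta}(\cos t+\cos\theta)\,dt=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},
\]
which is $\Rhat(\rho)$.\qed

\section{Proof of theorem~\ref{thm:bw}}

Put $U:=F*A$ and $V:=F*B$. By \eqref{eq:flip}, \eqref{eq:linear} and $\ReLU(t)-t=\ReLU(-t)$,
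\[
\Delta:=\E{\inner{\ReLU(U)}{\ReLU(V)}}-\inner{A}{B}=\frac12\sum_p\E{\ReLU(-U_pV_p)}\ge0.
\]
If the square read by the filter at $p$ misses $A$ or misses $B$, then $U_pV_p=0$. If it is contained in $A\cap B$, then $U_p=V_p$. In either case the term at $p$ vanishes. There remain $|\partial_r(A,B)|$ terms, and each satisfies
\[
\E{\ReLU(-U_pV_p)}\le\tfrac14\E{(U_p-V_p)^2}=\frac{\norm{[A]_p-[B]_p}^2}{2(2r+1)^2}\le\frac12.
\]
Thus $0\le\Delta\le|\partial_r(A,B)|/4$, which is the first claim. Squared norms are preserved in expectation by theorem~\ref{thm:main}, so $\E{\norm{\ReLU(U)-\ReLU(V)}^2}=\norm{A-B}^2-2\Delta$. This gives the second claim.\qed

\end{document}
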